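# Separable Neural Networks at Finite Rank: A Square-Root Law for Learning Product Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable neural network (SepNN) is a sum of $R$ products of $D$ univariate networks. Luo & Meng (2026) described its spectral bias at infinite width and infinite rank, and left the finite-rank dynamics open. We determine how the learning time depends on the rank when the target is a product of eigenvectors of the factor kernels. The setting is gradient flow at infinite width, on a grid, from their Gaussian initialization.

Fix $D\ge2$ and a smooth non-polynomial activation whose derivatives grow polynomially. Let $\kappa$ be the condition number of the limiting neural tangent kernel (NTK). As the grid is refined, the slowest product mode is learned to constant accuracy, with high probability, in time
$$\kappa^{o(1)}\min\{\kappa,\sqrt{R\kappa}\}$$
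for every rank above a threshold $\kappa^{o(1)}$. The lower bound holds at every rank. Thus a moderate rank gives a quadratic speedup over the NTK prediction, and no rank gives more. On this mode, separable preconditioned gradient descent (SepPGD), normalized to be stable in the kernel regime, gains at best a factor $\kappa^{1/D+o(1)}$.

## 1 Introduction

SepNNs are used for implicit neural representations and physics-informed learning because they are cheap to evaluate on grids (Cho et al., 2023). In CP form, a SepNN of rank $R$ is
$$f_\Theta(x_1,\dots,x_D)=\frac1{\sqrt R}\sum_{r=1}^R\prod_{d=1}^D\big(f_{\Theta_d}(x_d)\big)_r .$$

Luo & Meng (2026) showed that its NTK becomes deterministic and stays fixed when the width and the rank both tend to infinity. Each eigenvector is then learned in time inversely proportional to its eigenvalue. They introduced SepPGD to reduce this spectral bias. At fixed rank they identified the random initial NTK, but left the dynamics open (their Remark 3 and Section A.1.2).

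We ask three questions. 1) Down to what rank does the infinite-rank learning time remain correct? 2) How much faster can any rank be? 3) How does this compare with preconditioning? We answer them at infinite width as follows.

- **A lower bound at every rank** (Theorem 1). It covers arbitrary labels whose correlation with the product of the factor kernels is sufficiently small.
- **A matching upper bound for product modes** (Theorem 2). Above a rank threshold, the unmodified flow converges to zero loss, including at ranks where the kernel description fails. For smooth activations the bounds agree up to $\kappa^{o(1)}$ on the slowest product mode (Corollary 1).
- **The best gain of SepPGD on that mode** (Corollary 2). For $D\ge3$, lowering the rank gains more than any stable SepPGD preconditioner gains in the kernel regime.

We also treat small ranks. For $D=2$ and a zero-output initialization, we find the order of the learning time at every fixed rank, including for polynomially decaying spectra (Theorem 3). For $D\ge3$, an example shows that Theorem 2 needs some rank threshold (Proposition 1).

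## 2 Training Dynamics at Fixed Rank

**The Flow.** Take $n\ge2$ grid points per axis, and put $N=n^D$. The two-layer factor networks of Luo & Meng (2026) have covariance and NTK
$$c(x,x')=\mathbb E\,\sigma(wx+b)\sigma(wx'+b),\qquad k(x,x')=c(x,x')+(xx'+1)\,\mathbb E\,\dot\sigma(wx+b)\dot\sigma(wx'+b),$$
where $w,b$ are independent standard Gaussians. Let $C_d,K_d$ be their Gram matrices on axis $d$, divided by $n$. Let $u_{d,r}\in\mathbb R^n$ list the $r$-th output of factor $d$, divided by $\sqrt n$. The normalized prediction tensor is
$$f=R^{-1/2}\sum_r u_{1,r}\otimes\cdots\otimes u_{D,r}.$$
Labels of unit mean square correspond to a tensor $y$ with $\|y\|=1$.

As the width tends to infinity, each factor follows its own kernel gradient (Jacot et al., 2018):
$$\dot u_{d,r}=-K_d\nabla_{u_{d,r}}L,\qquad L=\tfrac12\|f-y\|_S^2,\qquad u_{d,r}(0)\sim\mathcal N(0,C_d)\ \text{independently}.\tag{1}$$
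Here $\|f\|_S^2=\langle f,Sf\rangle$. This system is nonlinear, and all our results are statements about it.

The operator $S$ is a Kronecker sum $\sum_d I\otimes\cdots\otimes S_d\otimes\cdots\otimes I$. Each $S_d$ is positive definite and diagonal in a fixed orthonormal eigenbasis of $K_d$. This is the continuous-time form of SepPGD with any positive modulation function. Plain gradient flow is the case $S=I$. A *product mode* is a tensor $v_1\otimes\cdots\otimes v_D$ of vectors from these bases.

The learning time is
$$T_\epsilon=\inf\{t:\|f(t)-y\|_S\le\epsilon\|y\|_S\}.$$

**Parameters.** Our theorems allow any positive definite matrices with $C_d\preceq K_d\preceq\nu C_d$. Put $\mathbf K=K_1\otimes\cdots\otimes K_D$. The infinite-rank NTK satisfies
$$\mathcal K_\infty=\sum_dC_1\otimes\cdots\otimes K_d\otimes\cdots\otimes C_D,\qquad D\nu^{1-D}\mathbf K\preceq\mathcal K_\infty\preceq D\mathbf K.\tag{2}$$
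Define
$$s=\langle y,Sy\rangle,\qquad \Lambda=s^{-2}\|\mathbf K^{1/2}Sy\|^2.$$
For $S=I$ we have $s=1$ and $\Lambda=\langle y,\mathbf Ky\rangle$. For a product mode, $\Lambda$ is the product of its $D$ factor eigenvalues.

For a failure probability $\delta\in(0,\frac12]$, put
$$B=\delta^{-1}\big(100D\nu(n+\log\tfrac1\delta)\big)^D,\qquad p=40D,\qquad \tilde R=R/\log^{3D}(eR).$$
Our bounds lose powers of $B$, which we have not optimized. For smooth activations these losses do not affect the exponent of $\kappa$.

**Lemma 1** (Smooth activations). *Let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial, with $\sigma$ and each derivative of polynomial growth. Use the same $n$ distinct points of $[-1,1]$ on every axis, so that $K_d=K$ and $C_d=C$. Then $C\succ0$. Let $\lambda$ and $\lambda_{\max}$ be the extreme eigenvalues of $K$, and take the least admissible $\nu$. As $n\to\infty$, uniformly over grids, $\lambda\to0$ and each of $n,\nu,\lambda_{\max}$ is $\lambda^{o(1)}$. Hence $\kappa:=\operatorname{cond}(\mathcal K_\infty)=\lambda^{-D+o(1)}$. For $\sigma=\sin$, moreover, $\nu\le(2n+1)^2$.*

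## 3 A Lower Bound at Every Rank

**Theorem 1** (Speed limit). *Let $D\ge2$, and let $y$ be any unit tensor with $\Lambda\le B^{-p}$. For every $R\ge1$, with probability at least $1-\delta$,*
$$sT_{1/2}\ge B^{-p}\min\Big\{\frac1\Lambda,\sqrt{\frac{\tilde R}\Lambda}\Big\}\qquad\text{and}\qquad sT_{1/2}\ge B^{-p}\Lambda^{-1/2}.$$

The proof is in Sections A.1–A.2. At large rank, we control the NTK relative to $\mathcal K_\infty$, so its smallest eigenvalue never enters. We then bound the length of the trajectory. Erasing the random initial output costs a length independent of $\Lambda$, and the labels add length at rate about $\sqrt\Lambda$. The kernel cannot change appreciably until the length is about $\sqrt R$. At small rank, a bound on the growth of the parameter norm suffices.

**Related Work.** Chizat et al. (2019) and Boix-Adserà & Littwin (2023) give general conditions for a model to follow its linearization. The latter show that an output scale proportional to the training time suffices, and is necessary in general. Here that scale is $\sqrt R$. The horizon $\sqrt{R/\Lambda}$ is much longer because it uses the weakness of the label signal. Our length estimate is a perturbed form of the coordinatewise bound for quadratic objectives (see Gupta et al., 2021).

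## 4 The Square-Root Law

**Theorem 2** (Matching upper bound). *Let $D\ge2$, let $y$ be a product mode with $\Lambda\le B^{-p}$, and let $R\ge B^{38}$. With probability at least $1-\delta$, for all $\epsilon\in(0,\frac12]$,*
$$sT_\epsilon\le\epsilon^{-4}\big(B\log\tfrac1\Lambda\big)^p\min\Big\{\frac1\Lambda,\sqrt{\frac R\Lambda}\Big\}.$$

The proof is in Sections A.3–A.4. When $R\Lambda$ is small, the kernel phase ends with a loss only about $\sqrt{R\Lambda}$ below that of the zero function. We show that this small advantage is enough.

The key is a descent direction that stretches every factor along its target eigenvector and shrinks it faster in the orthogonal directions. It enlarges the target coefficient and reduces all other coefficients. It also controls the parameter norm, by an argument adapted from the margin monotonicity of Lyu & Li (2020). No control of the NTK is needed in this second phase.

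**Corollary 1** (Learning time as a function of rank). *In the setting of Lemma 1, fix $D\ge2$ and let $S=I$. Let $y=v^{\otimes D}$, where $v$ is a unit eigenvector of $K$ for $\lambda$. There is a threshold $R_0=\kappa^{o(1)}$ such that, for each $R\ge R_0$, with probability at least $1-1/n$,*
$$T_{1/2}=\kappa^{o(1)}\min\{\kappa,\sqrt{R\kappa}\}.$$
*The lower bound holds for each $R\ge1$. At $R=R_0$, the norm of the NTK stays at most $\kappa^{o(1)}$ until time $T_{1/2}$. For $\sigma=\sin$, $R_0$ is polynomial in $n$.*

Among ranks $R\ge R_0$, the NTK learning time $\kappa^{1+o(1)}$ is therefore correct exactly when $R\ge\kappa^{1-o(1)}$. This rank exceeds every power of the sample size. The bound on the NTK norm shows that the speedup does not come from an overall growth of the kernel.

**Small Ranks.** The powers of $B$ make Theorems 1–2 uninformative for ReLU. For $D=2$ we can remove them if the initial output is zero.

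**Theorem 3** (Bivariate SepNNs at fixed rank). *Let $D=2$ and $S=I$, and let $y=v_1\otimes v_2$ be a product mode with both eigenvalues equal to $\lambda$. Start the flow from any factors with $f(0)=0$ and $q_0:=\sum_{d,r}\langle v_d,u_{d,r}(0)\rangle^2>0$. Let $\gamma$ bound both $\|K_d\|$ and $\sum_{d,r}\|K_d^{-1/2}u_{d,r}(0)\|^2$. There is $c>0$, depending only on $R$ and $\gamma$, such that for $\lambda\le c$,*
$$\frac{\sqrt R}{2\lambda}\log\frac{\sqrt R}{q_0}\le T_{1/2}\le\frac1{c\lambda}\log\frac1{q_0}.$$

**Remark 1.** For even $R$, a standard way to get $f(0)=0$ is to duplicate $R/2$ Gaussian components with opposite signs (Chizat et al., 2019). This leaves $\mathcal K_\infty$ unchanged. Suppose $K$ and $C$ share eigenvectors, with eigenvalues of order $j^{-2}$ and $j^{-4}$, the decay rates of ReLU kernels on the circle (Bietti & Bach, 2021). For the mode $(j,j)$ we then have $\gamma=O(1)$ and $q_0\asymp j^{-4}$, at any fixed confidence level. The mode is learned in time $\Theta(j^2\log j)$ at fixed rank, against $\Theta(j^6)$ at infinite rank.

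**Proposition 1** (Rank one can be slow). *Let $D\ge3$, $R=1$, $S=I$, $K_d=C_d=\operatorname{diag}(1,\lambda)$ and $y=(0,1)^{\otimes D}$. There is $c=c(D)>0$ such that, for $\lambda\le c$, the flow (1) has $T_{1/2}\ge c\Lambda^{-(D-1)/D}$ with probability at least $c$.*

In this example a sufficiently large constant rank achieves $\Lambda^{-1/2+o(1)}$. The learning time is therefore not monotone in the rank.

**Related Work.** Acceleration outside the kernel regime is known for linear networks whose modes decouple (Saxe et al., 2014). The closest prediction is that of Bordelon et al. (2025). Using mean-field methods on a solvable linear model, they find that feature learning can nearly double scaling exponents on hard tasks. For CP models, Wang et al. (2020) go beyond lazy training with a modified algorithm that reinitializes components. Yarotsky et al. (2026) analyze learning regimes through diagram expansions, mainly for identity targets. Theorems 1–2 give two-sided bounds for the unmodified, coupled flow, with Gaussian initialization and arbitrarily ill-conditioned factor kernels.

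## 5 The Limit of Separable Preconditioning

Multiplying $S$ by a constant only rescales time, so preconditioners must be normalized. We call $S$ *stable* if $\|S^{1/2}\mathcal K_\infty S^{1/2}\|\le1$. Up to a factor of two, this is the condition for unit steps to be stable in the kernel regime.

**Corollary 2** (Best gain of SepPGD). *Take the network and target of Corollary 1. For each stable $S$ as in Section 2 and each $R\ge1$, with probability at least $1-1/n$,*
$$T_{1/2}\ge\kappa^{-1/D-o(1)}\min\{\kappa,\sqrt{R\kappa}\}.$$
*For $R\ge R_0$, a stable choice with $S_d\propto K^{-1}$ attains this bound up to $\kappa^{o(1)}$.*

The optimal choice is the preconditioner of Luo & Meng (2026) with all $n$ eigenvalues modulated. No other modulation improves the exponent.

Table 1: The exponent $a$ in $T_{1/2}=\kappa^{a+o(1)}$ for the slowest product mode and smooth activations. Each entry has matching upper and lower bounds.

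| Method | $R\ge\kappa$ | Best rank |
|---|---|---|
| Gradient flow | $1$ | $1/2$ |
| Best stable SepPGD | $1-1/D$ | $1/2-1/D$ |

**Remark 2.** SepPGD is measured in its own weighted loss. Stability refers to $\mathcal K_\infty$, so the last entry is a flow time and need not be a count of fixed-size steps.

## 6 Conclusions and Discussions

For smooth activations and the slowest product mode, the infinite-rank learning time extends down to rank $\kappa^{1-o(1)}$. Between $R_0$ and that rank, the time is $\kappa^{o(1)}\sqrt{R\kappa}$. No rank improves on $\kappa^{1/2-o(1)}$.

These results concern gradient flow at infinite width, and our threshold $R_0$ is far above practical ranks. The upper bounds cover single product modes. Because the flow is nonlinear, they do not extend to sums of modes by superposition. Upper bounds for general labels remain open, as does the least rank that gives the square-root time for $D\ge3$.

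## A Appendix

### A.1 The Kernel Phase

In Sections A.1–A.4 we replace $S$ by $S/s$ and rescale time, so that $s=1$. Define the correlation and the gain by
$$m=\langle f,Sy\rangle,\qquad G=\tfrac12-L=m-\tfrac12\|f\|_S^2.$$
The gain is nondecreasing. Also, $\|f-y\|_S\le\frac12$ implies $m\ge\frac12$.

**Whitening.** Put $\theta_{d,r}=K_d^{-1/2}u_{d,r}$. Then (1) becomes $\dot\theta=\nabla_\theta G$. It exists for all time, since $\|\theta(t)-\theta(0)\|^2\le tL(0)$. Initially $\theta_{d,r}\sim\mathcal N(0,\Sigma_d)$, where $\nu^{-1}I\preceq\Sigma_d\preceq I$. Let
$$X=R^{-1/2}\sum_r\bigotimes_d\theta_{d,r}=\mathbf K^{-1/2}f,\qquad M=\mathbf K^{1/2}S(y-f).$$
The velocity $\dot\theta_{d,r}$ is $R^{-1/2}$ times the contraction of $M$ with the vectors $\theta_{d',r}$, $d'\ne d$. Hence $\dot X=\Gamma M$, where
$$\Gamma=\frac1R\sum_{r,d}\theta_{1,r}\theta_{1,r}^\top\otimes\cdots\otimes I\otimes\cdots\otimes\theta_{D,r}\theta_{D,r}^\top$$
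and the identity is in position $d$. The mean $\bar\Gamma=\mathbb E\,\Gamma(0)$ satisfies $D\nu^{1-D}I\preceq\bar\Gamma\preceq DI$.

Put $z=\bar\Gamma^{-1/2}X$, $F=\bar\Gamma^{1/2}M$ and $\mathcal E=\bar\Gamma^{-1/2}\Gamma\bar\Gamma^{-1/2}-I$. Then
$$\dot z=(I+\mathcal E)F,\qquad F=F_0-Hz,\qquad \dot G=\langle F,(I+\mathcal E)F\rangle,$$
where $F_0=\bar\Gamma^{1/2}\mathbf K^{1/2}Sy$ and $H=\bar\Gamma^{1/2}\mathbf K^{1/2}S\mathbf K^{1/2}\bar\Gamma^{1/2}\succ0$. Moreover,
$$\|F_0\|\le\sqrt{D\Lambda},\qquad m=\langle z,F_0\rangle,\qquad \langle z,F\rangle=m-\|f\|_S^2\le G.\tag{3}$$

**Initialization.** Let $\rho^2=2n+3\log(4DR/\delta)$ and $B'=B\log^D(eR)$. We have $\rho^2\le3D(n+\log\frac1\delta)\log(eR)$ and $\log(eR)\le6D(eR)^{1/(6D)}$. Therefore
$$(32\nu\rho^2)^D\le B'\le B^2R^{1/6},\qquad \tilde R\ge\sqrt R/B^3.\tag{4}$$
We absorb numerical constants using $B\ge(100D\nu)^DN/\delta$.

With probability at least $1-\delta$,
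$$\max_{d,r}\|\theta_{d,r}(0)\|\le\rho,\qquad \|\mathcal E(0)\|\le B/\sqrt R,\qquad D\|z(0)\|^2\le4N/\delta.\tag{5}$$
Indeed, each of these fails with probability at most $\delta/4$:

- The first follows from a union bound and $\Pr(\chi_n^2>2n+3x)\le e^{-x}$ (Laurent & Massart, 2000).
- The matrix $\Gamma(0)$ averages $R$ independent matrices, each with mean squared Frobenius norm at most $D^2n(n^2+2n)^{D-1}$. Thus $\mathbb E\|\mathcal E(0)\|^2\le\nu^{2D-2}(n+1)^{2D}/R$, and Markov's inequality applies.
- The tensor $X(0)$ is centered with covariance $\bigotimes_d\Sigma_d\preceq\bar\Gamma/D$. Thus $\mathbb E\|z(0)\|^2\le N/D$, and Markov's inequality applies again.

We assume (5) in the proofs of Theorems 1 and 2.

**Lemma 2.** *Assume (5) and $\tilde R\ge B^{16}$. Fix any $z^\circ$, and put $a(t)=\|z(0)-z^\circ\|+t\|F_0-Hz^\circ\|$. As long as $a(t)\le\sqrt{\tilde R}/B^5$, we have $\|\mathcal E\|\le B^{-3}$, $\|\theta_{d,r}\|\le2\rho$, $\|z-z^\circ\|\le2a(t)$, and*
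$$\int_0^t\langle z^\circ-z,F\rangle\,d\tau\le\tfrac12\|z(0)-z^\circ\|^2+B^{-2}a(t)^2.\tag{6}$$

*Proof.* The first two bounds hold strictly at time zero. Work on the maximal interval on which they hold. Put $\zeta=z-z^\circ$, $F^\circ=F_0-Hz^\circ$ and $\ell(t)=\int_0^t\|F\|$.

Use coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $H_i$. Since $F_i=F_i^\circ-H_i\zeta_i$, almost everywhere
$$\tfrac d{dt}|\zeta_i|\le|F_i^\circ|-H_i|\zeta_i|+|(\mathcal EF)_i|\le2|F_i^\circ|-|F_i|+|(\mathcal EF)_i|.$$
Sum over $i$ and use $\sqrt N\|\mathcal E\|\le\frac12$. This gives $\frac d{dt}\|\zeta\|_1\le2\sqrt N\|F^\circ\|-\frac12\|F\|$. Hence
$$\ell\le4\sqrt N\,a\le\tfrac14\sqrt B\,a.$$

Next, $\|M\|\le\nu^{(D-1)/2}\|F\|$. Each $\theta_{d,r}$ has therefore moved by at most
$$R^{-1/2}(4\nu\rho^2)^{(D-1)/2}\ell\le\Delta:=\sqrt{B'/R}\;\ell\le B^{-4}<\rho.$$
Telescoping the $2D-2$ vector factors in each term of $\Gamma$ gives
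$$\|\mathcal E(t)-\mathcal E(0)\|\le2D\nu^{D-1}(2\rho)^{2D-3}\Delta\le B'\Delta.$$
Consequently
$$\|\mathcal E(t)\|\le B^{3/2}(1+\ell)/\sqrt{\tilde R}\le B^{-13/2}+\tfrac14B^{-3}<B^{-3}.$$
Both bounds are thus strict, so they persist throughout the stated range.

Since $H\succ0$, we have $\frac d{dt}\|\zeta\|\le\|F^\circ\|+B^{-3}\|F\|$. Hence $\|\zeta\|\le a+B^{-3}\ell\le2a$. Finally, integrate $\frac12\frac d{dt}\|\zeta\|^2=\langle\zeta,F\rangle+\langle\zeta,\mathcal EF\rangle$. The last term contributes at most $2aB^{-3}\ell\le B^{-2}a^2$, which proves (6). ∎

Now take $z^\circ=0$ and write $x=t\sqrt\Lambda$. By (3) and (5), $\sqrt D\,a(t)\le\sqrt B(1+x)/10$. So, when $\tilde R\ge B^{16}$, Lemma 2 applies for $x\le\sqrt{\tilde R}/B^6$. It gives $|m|\le\sqrt{B\Lambda}(1+x)/5$. For $\Lambda\le B^{-p}$ it follows that
$$|m|<\tfrac12\quad\text{whenever}\quad x\le\min\big\{\sqrt{\tilde R}/B^6,\ 1/(B\sqrt\Lambda)\big\}.\tag{7}$$

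### A.2 Proof of Theorem 1

If $\tilde R\ge B^{16}$, both claims follow from (7).

Otherwise (4) gives $R<B^{38}$ and $B'\le B^9$. Put $U=\|\theta\|^2/D$, so that $U(0)\le R\rho^2$. The prediction is homogeneous of degree $D$ in $\theta$, so
$$\dot U=2(m-\|f\|_S^2)\le2|m|.$$
By the AM–GM inequality and $D\ge2$,
$$|m|\le\sqrt\Lambda\,\|X\|\le\sqrt{\Lambda/R}\,\sum_r\Big(\frac1D\sum_d\|\theta_{d,r}\|^2\Big)^{D/2}\le\sqrt{\Lambda/R}\;U^{D/2}.$$
While $U\le2R\rho^2$, this is at most $\sqrt{\Lambda B'R^{D-1}}\le B^{19D}\sqrt\Lambda<\frac12$. Reaching $U=2R\rho^2$ therefore takes time at least
$$\frac{R\rho^2}{2B^{19D}\sqrt\Lambda}\ge B^{-19D}\sqrt{R/\Lambda}.$$
Both claims follow. ∎

### A.3 The Growth Phase

This section is deterministic. Let $y=\bigotimes_dv_d$ be a product mode, so that $Sy=y$. Write $f=my+f^\perp$ and $\eta=\|f^\perp\|_S^2$. Then $2L=(1-m)^2+\eta$.

Split each $\theta_{d,r}$ into its parts parallel and orthogonal to $v_d$. This gives $\theta=\theta^\parallel+\theta^\perp$. Put
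$$Q=\|\theta^\parallel\|^2,\qquad P=\|\theta^\perp\|^2,\qquad V=Q+(2D-1)^2P.$$

Let $\Pi_d$ project onto $v_d$ in position $d$, and let $\Pi=\sum_d\Pi_d$. This operator commutes with $\mathbf K$ and $S$. It satisfies $\Pi y=Dy$, and its eigenvalues on the orthogonal complement of $y$ lie in $[0,D-1]$.

The derivatives of $f$ along $\theta^\parallel$ and $\theta^\perp$ are $\Pi f$ and $(D-\Pi)f$. Put $\eta'=\langle f^\perp,S\Pi f^\perp\rangle\in[0,(D-1)\eta]$. Then
$$\tfrac12\dot Q=\langle\theta^\parallel,\nabla G\rangle=Dm(1-m)-\eta',\qquad \tfrac12\dot P=\langle\theta^\perp,\nabla G\rangle=\eta'-D\eta\le-\eta.\tag{8}$$

**Lemma 3.** *Suppose $G(t_1)\ge g>0$, and let $\epsilon\in(0,\frac12]$. Then*
$$T_\epsilon\le t_1+\frac{V(t_1)}g\Big(\log\frac1g+2\epsilon^{-4}\Big).$$
*Moreover, $V(t)\le V(t_1)(g\epsilon^2)^{-2/D}$ for $t_1\le t\le T_\epsilon$.*

*Proof.* Consider $t_1\le t<T_\epsilon$. Here $0<G\le\frac12$, $m\ge G$ and $|1-m|\le1$. Therefore
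$$\psi:=m|1-m|+\eta\ge G\big((1-m)^2+\eta\big)=2GL.$$

If $m\le1$, take the direction $\xi=\theta^\parallel-(2D-1)\theta^\perp$. If $m>1$, take $\xi=-\theta$. In both cases $\|\xi\|^2\le V$, and (8) gives $\langle\xi,\nabla G\rangle\ge D\psi$. Using (8) again to bound $\dot V$, we obtain
$$\dot G=\|\nabla G\|^2\ge D^2\psi^2/V,\qquad \dot V\le2D\psi.$$

Let $\omega=G/L$. Then $\omega\ge\omega(t_1)\ge g$ and $1+\omega=1/(2L)<\epsilon^{-2}$. Since $G+L=\frac12$,
$$\frac{\dot\omega}\omega=\frac{\dot G}{2GL}\ge\frac{D^2\psi}V\ge\frac D2\,\frac{\dot V}V.$$
Thus $V\le V(t_1)(\omega/g)^{2/D}$, which proves the second claim.

In particular $V\le V(t_1)\omega/g$. Also $\psi\ge2GL=\omega/(2(1+\omega)^2)$. Hence
$$\dot\omega\ge\frac g{V(t_1)}\,\frac\omega{(1+\omega)^2}.$$
The first claim follows from $\int_g^{\epsilon^{-2}}(\omega^{-1}+2+\omega)\,d\omega\le\log\frac1g+2\epsilon^{-4}$. ∎

### A.4 Proof of Theorem 2

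By (4), $\tilde R\ge B^{16}$.

**Case 1: $\tilde R\ge B^{12}/\Lambda$.** Take $z^\circ=\bar\Gamma^{-1/2}\mathbf K^{-1/2}y$. Then $F_0=Hz^\circ$ and $\|z^\circ\|^2\le\nu^{D-1}/(D\Lambda)$. So $a$ is constant and at most $\sqrt{B/\Lambda}$, and Lemma 2 applies for all time.

Here $\langle z^\circ-z,F\rangle=\|f-y\|_S^2$, which is nonincreasing. Thus (6) gives $t\|f(t)-y\|_S^2\le B/\Lambda$. Hence $T_\epsilon\le B/(\epsilon^2\Lambda)$. This suffices because $R\ge1/\Lambda$.

**Case 2: $\tilde R<B^{12}/\Lambda$.** Put $x_1=\sqrt{\tilde R}/B^7\ge B$ and $t_1=x_1/\sqrt\Lambda$. On $[0,t_1]$, Lemma 2 applies with $z^\circ=0$, and (7) holds. Since $\langle M,y\rangle=\sqrt\Lambda(1-m)$,
$$\dot G\ge\tfrac12\|F\|^2\ge\tfrac12D\nu^{1-D}\Lambda(1-m)^2\ge8\Lambda/B.$$
By (3) and (6),
$$\int_0^{t_1}G\,dt\ge\int_0^{t_1}\langle z,F\rangle\,dt\ge-B-\frac{(1+x_1)^2}{100B}\ge-\frac{2x_1^2}B.$$
Integration by parts gives
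$$t_1G(t_1)=\int_0^{t_1}G\,dt+\int_0^{t_1}t\dot G\,dt\ge\frac{2x_1^2}B.$$
We can therefore apply Lemma 3 with
$$g=\sqrt{\tilde R\Lambda}/B^8\ge\sqrt\Lambda,\qquad V(t_1)\le16D^3R\rho^2\le B'R.\tag{9}$$
Since $R=\tilde R\log^{3D}(eR)$, it yields
$$T_\epsilon\le\sqrt{\tilde R/\Lambda}\,\Big[1+B^9\log^{4D}(eR)\big(\log\tfrac1\Lambda+2\epsilon^{-4}\big)\Big].$$
In this case $R\le B^6\tilde R^2\le\Lambda^{-3}$, so $\log(eR)\le4\log\frac1\Lambda$. Also $\sqrt{\tilde R/\Lambda}\le B^6\min\{1/\Lambda,\sqrt{R/\Lambda}\}$. The stated bound follows. ∎

### A.5 Proof of Lemma 1

For a unit vector $v$, put $h(w,b)=n^{-1/2}\sum_iv_i\sigma(wx_i+b)$. Let $h_j$ be its Hermite component of degree $j$ in Gaussian $L^2(\mathbb R^2)$. Then
$$v^\top Cv=\sum_j\|h_j\|^2,\qquad v^\top Kv=\mathbb E\big(h^2+|\nabla h|^2\big)=\sum_j(1+j)\|h_j\|^2.$$

Suppose $h\equiv0$. Differentiating along $(1,-x_{i'})$ for every $i'\ne i$ gives $v_i\sigma^{(n-1)}\equiv0$. Then every $v_i$ vanishes, a contradiction. Hence $C\succ0$.

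Fix an integer $q\ge2$. The Gaussian Sobolev norms of $\sigma(wx+b)$ are bounded uniformly for $|x|\le1$, and $n^{-1/2}\|v\|_1\le1$. So $\sum_j(1+j)^q\|h_j\|^2\le A_q$, with $A_q$ depending only on $\sigma$ and $q$. Hölder's inequality gives $v^\top Kv\le A_q^{1/q}(v^\top Cv)^{1-1/q}$. Therefore
$$1\le\nu\le(A_q/\lambda)^{1/(q-1)}.$$

For large $n$, some $q+1$ grid points lie in an interval of length $O_q(1/n)$. Choose $v$ supported on them and orthogonal to all polynomials of degree below $q$. Taylor's formula for $x\mapsto\sigma(wx+b)$, with values in Gaussian $H^1$, gives $\lambda\le v^\top Kv=O_q(n^{-2q})$.

Since $q$ is arbitrary, $n$ and $\nu$ are $\lambda^{o(1)}$. The trace of $K$ lies between two positive constants, so $\lambda_{\max}=\lambda^{o(1)}$ too. The claim about $\kappa$ follows from (2).

For $\sigma=\sin$, we use the triangularization argument of Henrici (1962). The function $h$ lies in the $2n$-dimensional span of $e^{\pm\mathrm i(wx_i+b)}$. Let $A$ be the restriction of $\partial_w$ or $\partial_b$ to this invariant space. Its eigenvalues have modulus at most one.

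The Gaussian identity $\|\partial^*\phi\|^2=\|\partial\phi\|^2+\|\phi\|^2$ implies $\|A^*\phi\|^2\le\|A\phi\|^2+\|\phi\|^2$. Take an orthonormal basis in which $A$ is upper triangular. Summing over its first $l$ vectors gives $\sum_{i\le l<j}|A_{ij}|^2\le l$. Summing over $l<2n$ and adding the diagonal gives $\|A\|_F^2\le2n^2+2n$. Hence $\nu\le1+2(2n^2+2n)=(2n+1)^2$. ∎

### A.6 Proofs of Corollaries 1 and 2

Take $\delta=1/n$ and $R_0=\lceil B^{38}\rceil$. By Lemma 1, $B=\kappa^{o(1)}$ and $\Lambda=\lambda^D=\kappa^{-1+o(1)}$. So $\Lambda\le B^{-p}$ for large $n$. For $\sigma=\sin$, $B$ is polynomial in $n$.

If $R\le\kappa^3$, then $\tilde R=R\kappa^{o(1)}$. If $R>\kappa^3$, then $\tilde R\ge\kappa$ by (4). Theorems 1 and 2 therefore give
$$sT_{1/2}=\kappa^{o(1)}\min\{\kappa,\sqrt{R\kappa}\}\tag{10}$$
for $R\ge R_0$, and the lower bound for every $R$.

Let $R=R_0$ and $S=I$, so that Case 2 applies. Lemmas 2–3 and (8)–(9) give $P\le B'R$ and $Q\le4B'R/\lambda$ until time $T_{1/2}$. Thus
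$$\sum_{d,r}\|u_{d,r}\|^2\le\lambda Q+\lambda_{\max}P\le\kappa^{o(1)}.$$
The NTK $\mathbf K^{1/2}\Gamma\mathbf K^{1/2}$ has norm at most $D\lambda_{\max}\big(\sum_{d,r}\|u_{d,r}\|^2\big)^{D-1}\le\kappa^{o(1)}$. This proves Corollary 1.

If $S$ is stable, (2) gives $S\mathbf K\preceq(\nu^{D-1}/D)I$. Evaluate this on the product mode with $v$ in position $d$ and a top eigenvector elsewhere. We get $(v^\top S_dv)\,\lambda\lambda_{\max}^{D-1}\le\nu^{D-1}/D$. Summing over $d$ gives $s\le\kappa^{1/D+o(1)}$.

Conversely, $S_d=K^{-1}/(D^2\lambda_{\max}^{D-1})$ gives $S\mathbf K\preceq I/D$. This $S$ is stable by (2), and it has $s=\kappa^{1/D+o(1)}$. Corollary 2 now follows from (10). ∎

### A.7 Proof of Theorem 3

Constants here depend only on $R$ and $\gamma$. Put $\alpha_{d,r}=\langle v_d,u_{d,r}\rangle$ and $q=\|\alpha\|^2=\lambda Q$. Then $q_0\le\gamma\lambda$, and
$$m=R^{-1/2}\sum_r\alpha_{1,r}\alpha_{2,r}\le\frac q{2\sqrt R}.$$
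By (8), $\dot q\le4\lambda m\le2\lambda q/\sqrt R$. Since $m\ge\frac12$ requires $q\ge\sqrt R$, the lower bound follows.

**An initial gain.** We have $\dot\alpha=\lambda\nabla_\alpha G$ and $\dot G\ge\lambda\|\nabla_\alpha G\|^2=\|\dot\alpha\|\,\|\nabla_\alpha G\|$. Also $G\ge G(0)=0$, so $\|f\|^2\le2m$.

While $\|\alpha-\alpha(0)\|\le c_1\sqrt{q_0}$, with $c_1\le\frac14$, we have $m\le2c_1q_0$ and $\sum\|u_{d,r}\|^2\le q+\gamma P=O(1)$. For a small enough constant $c_1$, this gives
$$\|\nabla_\alpha G\|\ge\|\alpha\|/\sqrt R-O(\|f\|)\ge\tfrac12\sqrt{q_0/R}.$$
Let $t_1=1/\lambda$. If $\alpha$ leaves this ball by time $t_1$, then $G(t_1)\ge c_1q_0/(2\sqrt R)$. Otherwise $G(t_1)\ge q_0/(4R)$.

Moreover $2G(t_1)\le q(t_1)\le e^2q_0$. Hence $q(t_1)\asymp q_0$, and $G(t_1)\ge c_2q(t_1)$ for a constant $c_2\in(0,1)$. For small $\lambda$ we also have $q(t_1)<c_2$.

**Exponential growth.** After $t_1$, work as long as $G\ge c_2q/2$ and $q\le c_2$. Then $m^2\le q^2/4\le Gq/(2c_2)$. Since $\eta'\le\eta$ for $D=2$, (8) gives
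$$\tfrac12\dot Q\ge2G-m^2\ge2G\Big(1-\frac q{4c_2}\Big)\ge G.$$
By Cauchy–Schwarz, $\dot G\ge\dot Q^2/(4Q)$. Therefore
$$\frac{\dot G}G\ge\frac{\dot q}q-\frac{\dot q}{4c_2}.$$
Integrating shows that $G/q\ge c_2e^{-1/4}>c_2/2$. So the first condition persists until $q=c_2$.

Meanwhile $\dot q\ge2\lambda G\ge c_2\lambda q$. Thus $q$ reaches $c_2$ within time $O(\lambda^{-1}\log\frac1{q_0})$. At that time $G\ge c_2^2/2$ and $V\le c_2/\lambda+9\gamma$. By Lemma 3, a further time $O(1/\lambda)$ suffices. ∎

### A.8 Proof of Proposition 1

Write $u_d=(\xi_d,\sqrt\lambda\,a_d)$ and $\pi_d=\prod_{d'\ne d}\|u_{d'}\|^2$. The initial values of $\xi_d,a_d$ are independent standard Gaussians, and
$$\dot\xi_d=-\pi_d\xi_d,\qquad \dot a_d=\lambda^{D/2}\prod_{d'\ne d}a_{d'}-\lambda\pi_da_d.$$
Fix a small $c_0=c_0(D)$. Consider the event that initially $|\xi_1|,|a_1|\le c_0$, while $\xi_d\in[2,3]$ and $|a_d|\le1$ for $d\ge2$. Its probability is positive and independent of $\lambda$.

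Stop when $\xi_d=1$ or $|a_d|=2$ for some $d\ge2$. Until then $\pi_1\ge1$, so
$$|\xi_1|\le c_0e^{-t},\qquad |a_1|\le c_0e^{-\lambda t}+2^{D-1}\lambda^{D/2-1}.$$
For $d\ge2$ we have $\pi_d=O_D(\xi_1^2+\lambda a_1^2)$. It follows that
$$\int_0^t\pi_d\,d\tau=O_D(c_0^2+\lambda^{D-1}t),\qquad |a_d|\le1+O_D(c_0+\lambda^{D-1}t).$$
For small $c_0$, neither stopping condition can occur before time $c_0\lambda^{1-D}$. Up to that time, $|m|=\lambda^{D/2}\prod_d|a_d|<\frac12$ for small $\lambda$. Since $\Lambda=\lambda^D$, the claim follows. ∎
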